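# Temporal Difference Learning That Knows When to Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent analyses of temporal difference (TD) learning with linear features use step-sizes that depend on neither the smallest eigenvalue $\omega$ of the feature covariance nor the mixing time $\tau$. Both quantities are still needed to decide how long to run. We remove this dependence with an error certificate that is computed along a single trajectory from logarithmically many vectors in $\mathbb R^d$. It is valid at every sample size and on every Markov chain, ergodic or not. If the value function lies in the span of the features, the certificate bounds the value error at every state. Without this condition, we prove that no algorithm can certify the stationary TD fixed point, and the certificate instead bounds the distance to the fixed point weighted by the visited states.

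The resulting stopping rules require no problem-dependent constants, and $\tau$ enters their sample complexity only through lower-order terms. On realizable problems, one of them asymptotically matches the sample size of an oracle that knows these constants, up to a factor arbitrarily close to one and a constant-factor change in the failure probability.

## 1 Introduction

Policy evaluation is the inner loop of many reinforcement learning algorithms. TD learning (Sutton, 1988) is the standard method for it, largely because it needs only $O(d)$ memory and time per transition with $d$ features. Its classical finite-time analysis (Bhandari et al., 2018) involves $\omega$ and $\tau$, neither of which is known to the user.

Li et al. (2026) ask for a TD algorithm that can be run without such constants. They show that regularized TD(0) with exponential step-sizes has squared error $\tilde O(1/(\omega^2T))$ after $T$ steps, with a constant that is exponential in the mixing time. The horizon $T$ is an input of their algorithm. Choosing it to reach a given accuracy requires $\omega$ and $\tau$, and even checking that their theorem applies requires the mixing parameters.

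Sharper analyses leave this difficulty in place. Mou et al. (2021) and Li, Lan and Pananjady (2023) obtain instance-optimal variance with tuned algorithms. Lee and Orabona (2026) prove high-probability bounds for a step-size that depends on $\tau$ but not on $\omega$. Nakul et al. (2026) avoid knowledge of $\tau$ by using a replay buffer. Kobeissi and Berthier (2026) remove $\omega$ from the value error under i.i.d. sampling. All these bounds contain quantities that the user cannot evaluate. Our goal is *a TD method with nearly linear memory that is given only an accuracy and a confidence level, stops by itself, and is correct when it stops.*

Confidence sets from the bootstrap or a Gaussian approximation (Ramprasad et al., 2023; Samsonov et al., 2024; Wu et al., 2025) are computable, but their coverage error again depends on unknown constants. Finite-sample intervals exist under Bellman completeness, using $d\times d$ matrices (Duan et al., 2020), and under realizability with a known norm bound, using stored data (Feng et al., 2021). Empirical bounds on the mixing time (Hsu et al., 2019) require visiting every state.

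| Method | Setting | Computable finite-sample bound | Stopping rule |
|---|---|---|---|
| Li et al. (2026); Lee and Orabona (2026) | Linear, one trajectory | No | No |
| Bootstrap, Gaussian approximation | Linear, i.i.d. or mixing | No | No |
| Feng et al. (2021) | Realizable, norm bound, stored data | Yes | No |
| Xia et al. (2023) | Tabular, generative model | Yes | Yes |
| **This paper** | Linear, one trajectory, $\tilde O(d)$ memory | Yes | Yes |

*Table 1: Guarantees available to a user who knows neither $\omega$ nor $\tau$.*

**Contribution 1.** We construct a certificate that applies to any estimate, including the last iterate of standard TD(0) (Theorem 3.4). It uses a few transposed TD iterations with Gaussian right-hand sides. If these have not converged, or the chain has not mixed, the certificate may be infinite, but it remains valid.

The closest earlier stopping rule is that of Xia et al. (2023), which is instance-optimal for tabular problems with a generative model. Rules in the tradition of Chow and Robbins (1965) are efficient, but their coverage is asymptotic.

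**Contribution 2.** We give a stopping rule that is correct for every accuracy $\varepsilon$ and failure probability $\delta$ (Theorem 4.3). Up to an iterated logarithm and lower-order terms, it uses
$$O\big((\operatorname{tr}\Lambda+\|\Lambda\|\ln(1/\delta))/\varepsilon^2\big)$$
transitions in expectation, where $\Lambda$ is the asymptotic covariance of averaged TD under i.i.d. sampling. A second rule, with the same finite-sample correctness, stops at the sample size predicted by the Gaussian quantile (Theorem 4.4). A local minimax bound shows that this is essentially optimal at every realizable instance (Theorem 4.5).

Section 2 identifies what can be certified, Section 3 builds the certificate, and Section 4 analyzes the stopping rules. All proofs are in the appendices.

## 2 Problem Formulation

**Markov decision process.** A fixed policy $\pi$ induces a Markov chain with transition matrix $P$ on a finite state space of unknown size. Rewards are $r_t=r(s_t,s_{t+1})\in[0,1]$, the discount factor is $\gamma\in[0,1)$, and $V^\pi$ is the value function. The learner observes rewards and features along one trajectory with an arbitrary initial state. We write $\mathbb E_t$ for expectation given the history up to $s_t$.

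**Linear value function approximation.** Let $V_w(s)=\phi(s)^\top w$, with $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|\le1$. With $\phi_t=\phi(s_t)$, define
$$A_t=\phi_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad g_t(w)=r_t\phi_t-A_tw .$$
Thus $g_t$ is the TD(0) direction. The problem is *realizable* if $V^\pi=V_{w^*}$ for some $w^*$, as it always is with tabular features.

We use the following assumptions to bound running times. The correctness of our rules does not need them.

**Assumption 1.** The chain is irreducible and aperiodic, with stationary distribution $\mu$.

**Assumption 2.** The matrix $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ has smallest eigenvalue $\omega>0$.

Let $\tau$ be the least $t\ge1$ with $\max_s d_{\rm TV}(P^t(s,\cdot),\mu)\le1/4$. Let $A$ and $g$ be the stationary means of $A_t$ and $g_t$, and let $w^*$ solve $g(w^*)=0$. Define
$$\nu=(1-\gamma)\omega,\qquad \zeta=1+\|w^*\|,\qquad \Lambda=A^{-1}\,\mathbb E_\mu[g_t(w^*)g_t(w^*)^\top]\,A^{-\top}.$$
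Unmarked matrix norms are operator norms, and $\lesssim$ hides universal constants. For a covariance matrix $S$, let $q_\alpha(S)$ be the least $q$ such that $\Pr(\|Z\|>q)\le\alpha$ when $Z\sim\mathcal N(0,S)$.

**What can be certified.** In general, $w^*$ depends on the stationary mass of regions that the learner may never have seen.

**Proposition 2.1.** *Let $\varepsilon<1/(2(1-\gamma))$. Suppose that, on every instance satisfying Assumptions 1 and 2, a rule stops with an output farther than $\varepsilon$ from $w^*$ with probability at most $\delta$. Then on every such instance it stops with probability at most $2\delta$.*

We therefore keep the true dynamics but weight the states by their visits. For a window $W$ of $n$ consecutive times, let
$$\bar g(w)=\frac1n\sum_{t\in W}\mathbb E_t[g_t(w)],\qquad \bar A=\frac1n\sum_{t\in W}\mathbb E_t[A_t].$$
When $\bar A$ is invertible, the *window fixed point* $w_W$ is the solution of $\bar g(w)=0$. It is the analogue of the conditional estimand in misspecified regression (Abadie et al., 2014).

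On a realizable problem, the Bellman equation gives $\mathbb E_t[g_t(w^*)]=0$, so **$w_W=w^*$**. In that case $\|w-w_W\|\le\varepsilon$ implies $|V_w(s)-V^\pi(s)|\le\varepsilon$ at every state, visited or not.

In general, $w_W\to w^*$ under Assumptions 1 and 2. Even without them, $w_W$ satisfies an approximation bound like that of Tsitsiklis and Van Roy (1997). Write $\|f\|_W^2=\frac1n\sum_{t\in W}f(s_t)^2$ and $H=1/(1-\gamma)$.

**Proposition 2.2.** *For any chain and any fixed window, with probability at least $1-\delta$, if $w_W$ exists then*
$$\|V_{w_W}-V^\pi\|_W\le 2H\left[\min_v\|V_v-V^\pi\|_W+(\|w_W\|+H)\sqrt{\frac{2H\ln(e(d+1)/\delta)}{n}}\right].$$

**Definition 2.3.** A rule that stops after $N$ transitions and returns $\hat w$ and $W$ is *$(\varepsilon,\delta)$-correct* if the following holds on every chain with probability at least $1-\delta$: if $N<\infty$, then $w_W$ exists and $\|\hat w-w_W\|\le\varepsilon$.

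## 3 A certificate without mixing

The error of an estimate $w$ is $\bar A^{-1}\bar g(w)$, and we can neither observe nor store $\bar A$. However, a Gaussian matrix $C$ with few columns nearly preserves the norm of this error. If $\bar A^\top U\approx C$, the projected error is close to $U^\top\bar g(w)$. Both this quantity and the accuracy of $U$ can be measured on the window, up to martingale terms.

Before the window starts, choose its length $n$, a reference point $\tilde w$, and matrices $C,U\in\mathbb R^{d\times k}$. Let $\hat g$ and $\hat A$ be the window averages of $g_t$ and $A_t$, and put $X_t=U^\top g_t(\tilde w)$. The learner accumulates
$$\hat g(\tilde w),\qquad R=C-\hat A^\top U,\qquad a^2=\frac1n\sum_{t\in W}\|U^\top\phi_t\|^2,\qquad G=\frac1n\sum_{t\in W}X_tX_t^\top .$$
Since $A_t$ has rank one, this costs $O(dk+k^2)$ memory and time per transition. Afterwards, for any $w$, the learner can evaluate
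$$U^\top\hat g(w)=U^\top\hat g(\tilde w)-(C-R)^\top(w-\tilde w).\tag{1}$$

For $p\in(0,1/2)$, define
$$L=\ln\frac{2(1+\lceil\log_2n\rceil)}{p},\qquad B=\|U\|_F(1+2\|\tilde w\|),\qquad \psi=2a\sqrt{\frac Ln}+\frac{3\|U\|_FL}{n}.$$
The next three lemmas hold conditionally on everything before the window.

**Lemma 3.1.** *With probability at least $1-p$, $\|U^\top(\hat A-\bar A)\|_F\le\psi$.*

The other martingale term is $\mathcal E=U^\top(\hat g(\tilde w)-\bar g(\tilde w))$. We bound it in two ways. The first has a smaller remainder, and the second has the Gaussian leading term.

**Lemma 3.2.** *With probability at least $1-2p$,*
$$\|\mathcal E\|\le\xi_1:=4\sqrt{\frac{(L+2k)\|G\|}{n}}+\frac{18B(L+2k)}{n}.$$

**Lemma 3.3.** *Choose $\alpha\in(0,1)$ and a $k\times k$ matrix $S\succeq0$ before the window. If $G+B^2(2\sqrt{L/n}+3L/n)I\preceq S$, set*
$$\xi_2=\frac{q_\alpha(S)}{\sqrt n}+\frac{4B(1+2\ln(1/p))}{n^{2/3}},$$
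*and otherwise set $\xi_2=\infty$. Then $\Pr(\|\mathcal E\|>\xi_2)\le p+\frac52(1+p)(\alpha+p)$.*

Combining these bounds with the random projection gives the certificate.

**Theorem 3.4.** *Let $\eta\in(0,1)$ and $k\ge4\eta^{-2}\ln(1/p)$. Let $C$ have i.i.d. $\mathcal N(0,1/k)$ entries, independent of the triple (trajectory, window, estimate $w$). Let $\xi$ be any statistic with $\Pr(\|\mathcal E\|>\xi)\le p'$. Define*
$$\operatorname{Rad}(w)=\frac{\|U^\top\hat g(w)\|+\xi+\psi\|w-\tilde w\|}{1-\eta-\|R\|_F-\psi},$$
*with $\operatorname{Rad}(w)=\infty$ if the denominator is not positive. On every chain, with probability at least $1-2p-p'$, either $\operatorname{Rad}(w)=\infty$, or $w_W$ exists and*
$$\|w-w_W\|\le\operatorname{Rad}(w).$$

The matrix $U$ may depend on $C$ and on the past in any way. The estimate $w$ may depend on the whole trajectory, including the window.

An additional column gives an interval for a single value, by taking $c=\phi(s)$.

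**Corollary 3.5.** *Choose $c,u\in\mathbb R^d$ before the window. Let $R_c,\psi_c,\xi_c$ be the statistics $R,\psi,\xi_1$ for the one-column pair $(c,u)$. Except with additional probability $3p$, whenever $\operatorname{Rad}(w)<\infty$,*
$$|c^\top(w-w_W)|\le|u^\top\hat g(w)|+\xi_c+\psi_c\|w-\tilde w\|+(\|R_c\|+\psi_c)\operatorname{Rad}(w).$$

These proofs use only boundedness and the fact that $\phi_t$ is known at time $t$. They therefore also cover off-policy evaluation of action values under any adaptive behavior policy that does not look at $C$.

**Technical novelty compared to earlier error estimators.** Adjoint problems with random right-hand sides are used to estimate errors in numerical analysis (Cao and Petzold, 2004; Smetana et al., 2019), where the operator is known. Feng et al. (2021) use the martingale structure of weighted Bellman residuals to avoid mixing assumptions, and control the remaining term through a prior norm bound. We build on both ideas. Here the remaining term is an observable multiple of the unknown error, and the Gaussian projection lets us absorb it into the left-hand side. This removes the prior bound and also certifies that $\bar A$ is invertible. Lemma 3.3 uses Lindeberg's method for martingales (see Bolthausen, 1982) in a multiplicative form whose conditions can be checked from the data.

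## 4 Handling the unknown horizon

To make the certificate small, we must approximately solve $g(w)=0$ and $A^\top U=C$. Both have the form $\mathbb E_\mu[h_t(x)]=0$, where $h_t(x)=b_t-M_tx$, the matrix $M_t$ is $A_t$ or $A_t^\top$, and $b_t$ is a function of the transition. We use mini-batch TD with the averaging of Polyak and Juditsky (1992).

**Solve$(h,\ell)$.** Set $x_0=0$. For $i=0,\dots,2\ell-1$, skip $\ell$ transitions, let $\hat h_i$ be the average of $h_t(x_i)$ over the next $\ell$ transitions, and set $x_{i+1}=x_i+\hat h_i/2$. Return the average $\bar x$ of $x_\ell,\dots,x_{2\ell-1}$.

This uses $4\ell^2$ transitions. Once $\ell\gg\tau\ln(2\tau)$, the batches are nearly independent and stationary (Lemma E.2).

**Lemma 4.1.** *Suppose that Assumptions 1 and 2 hold, the batches are independent and stationary, and $\ell\ge120\tau/\nu$. Let $M=\mathbb E_\mu M_t$, let $x^*$ be the solution, and let $s^2=\mathbb E_\mu\|h_t(x^*)\|^2$. Then*
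$$\mathbb E\|M(\bar x-x^*)\|^2\lesssim\frac{\tau}{\ell^2}\left(s^2+e^{-\nu\ell/4}\|x^*\|^2\right).$$

A **stage** with parameters $(\ell,n,k)$ has three steps.

1. Draw a fresh $C$. On the same transitions, compute $\tilde w=\mathrm{Solve}(g_t,\ell)$ and, for each column $c$ of $C$, the column $\mathrm{Solve}(u\mapsto c-A_t^\top u,\ell)$ of $U$.
2. Skip $\ell$ transitions. Accumulate the statistics of Section 3 on a window $W$ of length $n$.
3. Compute $x=\mathrm{Solve}(x\mapsto\hat g(\tilde w)-A_tx,\ell)$ and set $\hat w=\tilde w+x$.

Step 3 is a recentering step, as in variance-reduced TD (Li, Lan and Pananjady, 2023). The estimate $\hat w$ does not depend on $C$.

### 4.1 The geometric rule

For $j=1,2,\dots$, run a stage with
$$\ell=2^j,\qquad n=4\ell^2,\qquad p=\frac{\delta}{8j^2},\qquad k=\lceil16L\rceil,\qquad \eta=\frac12,\qquad \xi=\xi_1 .$$
Return $(\hat w,W)$ at the first stage with $\operatorname{Rad}(\hat w)\le\varepsilon$. A stage stores $k=O(\ln(1/\delta)+\ln\ln n)$ vectors and one $k\times k$ matrix, up to constant factors.

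**Lemma 4.2.** *Under Assumptions 1 and 2, consider a stage with $n\ge c_0(\tau^2\ln^2(2\tau d)+L)/\nu^2$, where $c_0$ is a universal constant. Let $w$ be any estimate computed without $C$. From any starting state, with probability at least $7/8$,*
$$\operatorname{Rad}(\hat w)\lesssim\rho_n:=\sqrt{\frac{\operatorname{tr}\Lambda+L\|\Lambda\|}{n}}+\frac{\tau L\zeta}{\nu^2n},\qquad \operatorname{Rad}(w)\lesssim\|w-w_W\|+\rho_n .$$

Thus the certificate is tight for any estimate, down to the statistical error $\rho_n$. In particular, it can monitor the last iterate of the algorithm of Li et al. (2026).

**Theorem 4.3.** *For all $\varepsilon>0$ and $\delta\in(0,1)$, the geometric rule is $(\varepsilon,\delta)$-correct. Under Assumptions 1 and 2, $\mathbb E[N]\lesssim n_*$ for any $n_*\ge16$ such that, with $L_*=\ln(\ln(n_*)/\delta)$,*
$$n_*\ge\frac{\operatorname{tr}\Lambda+L_*\|\Lambda\|}{\varepsilon^2}+\frac{\tau L_*\zeta}{\nu^2\varepsilon}+\frac{\tau^2\ln^2(2\tau d)+L_*}{\nu^2}.$$

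Let $\sigma^2=\mathbb E_\mu\|g_t(w^*)\|^2$. Then $\operatorname{tr}\Lambda\le\sigma^2/((1-\gamma)^2\omega^2)$, which is the coefficient in the i.i.d. theorem of Li et al. (2026). Our rule attains this coefficient or a smaller one along a trajectory, without being given a horizon. The mixing time enters polynomially, and not in the $\varepsilon^{-2}$ term.

### 4.2 The calibrated rule

The geometric rule loses a constant factor by discarding stages and by using $\xi_1$. To avoid this, we choose the window length from a short pilot run. For a tolerance $\eta\in(0,1/10]$, set
$$p=\frac{\eta\delta}{100},\quad \alpha=\frac\delta3+3p,\quad k=\left\lceil\frac{8\ln(1/p)}{\eta^2}\right\rceil,\quad \ell=\lceil\varepsilon^{-3/4}\rceil,\quad m=4\ell^2 .$$

1. Perform step 1 of a stage with two independent matrices $C,C'$, obtaining $\tilde w,U,U'$.
2. Skip $\ell$ transitions. On the next $m$, compute the statistic $G$ for $U$ and for $U'$. Add $m^{-1/4}I$ to each, and call the results $S$ and $S'$.
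3. Perform steps 2 and 3 of a stage for $(C,U)$, with $n=m+\lceil(1+5\eta)^2q_{\alpha-2p}(S')^2/\varepsilon^2\rceil$.
4. Compute $\operatorname{Rad}(\hat w)$ with $\xi=\xi_2$. If it is at most $\varepsilon$, return $(\hat w,W)$. Otherwise run the geometric rule with parameters $(\varepsilon,\delta/10)$.

The second matrix $C'$ keeps the window length independent of $C$.

**Theorem 4.4.** *For all $\varepsilon>0$ and $\delta\in(0,1)$, the calibrated rule is $(\varepsilon,\delta)$-correct. Under Assumptions 1 and 2, if $\Lambda\ne0$, then*
$$\liminf_{\varepsilon\to0}\ \Pr\left(N\le(1+7\eta)^2\,\frac{q_{\delta/3}(\Lambda)^2}{\varepsilon^2}\right)\ge1-\eta\delta .$$

We compare this with an oracle that knows the instance up to a perturbation of size $O(\varepsilon)$. Fix a realizable instance satisfying Assumptions 1 and 2, with $\Lambda\neq0$. Write $f(s_t,s_{t+1})=A^{-1}g_t(w^*)$. Realizability gives $\mathbb E_t f=0$, so for small $\theta\in\mathbb R^d$,
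$$P_\theta(s,s')=P(s,s')\,(1+\theta^\top f(s,s'))$$
is a transition matrix. Let $w^*_\theta$ be its TD fixed point. The next result applies the Hájek–Le Cam theorem, as Li, Lan and Pananjady (2023) do for squared error.

**Theorem 4.5.** *Consider any rules, indexed by $\varepsilon$, that may depend on $P$ and use unlimited memory. Suppose that for some $t>0$ and $\beta\in(0,1)$, and for every fixed $h\in\mathbb R^d$,*
$$\limsup_{\varepsilon\to0}\ \Pr\nolimits_{P_{\varepsilon h}}\left(N>t/\varepsilon^2\ \text{ or }\ \|\hat w-w^*_{\varepsilon h}\|>\varepsilon\right)\le\beta .$$
*Then $t\ge q_\beta(\Lambda)^2$. The same holds with $w_W$ in place of $w^*_{\varepsilon h}$, for windows whose empirical state distribution tends to $\mu$ in probability.*

The calibrated rule satisfies the window version of this hypothesis with $\beta=(1+\eta)\delta$ and $t=(1+7\eta)^2q_{\delta/3}(\Lambda)^2$. Moreover, $q_{\delta/3}(\Lambda)/q_{(1+\eta)\delta}(\Lambda)\to1$ as $\delta\to0$, uniformly in $\Lambda$ and $d$ (Appendix D). In this sense, ignorance of $\omega$ and $\tau$, nearly linear memory and finite-sample correctness together cost nothing to first order.

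These results have limitations. The stopping rules use batches and averaging, so they are not standard TD(0). Optimality is proved only at realizable instances, and we do not claim that the lower-order terms or the numerical constants are sharp.

## 5 Conclusion

Linear TD learning can be run from an accuracy and a confidence level alone. A few transposed iterations with random right-hand sides give an error bound that needs no mixing assumption, and stopping on this bound is statistically near-optimal. Two questions remain open: the optimal burn-in with nearly linear memory, and whether a similar certificate exists for control.

## Appendix A: Proofs for the window fixed point

**Proof of Proposition 2.1.** Fix an instance and a small $u>0$. Add $d$ states whose features are the standard basis vectors, with the following dynamics.

- From an old state, jump to a uniformly random new state with probability $u$, and otherwise follow $P$.
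- From a new state, move to a fixed old state with probability $u^2$, and otherwise to a uniformly random new state.

Give every transition involving a new state the reward $b\in\{0,1\}$. Both resulting instances satisfy Assumptions 1 and 2.

The stationary mass of the old states is $u/(1+u)$. As $u\to0$, the matrix $A$ therefore tends to the invertible matrix $(I-\gamma\mathbf 1\mathbf 1^\top/d)/d$, and the fixed point tends to $bH\mathbf 1$. For small $u$, the two fixed points are more than $2\varepsilon$ apart.

Couple the three instances until the first jump. If the rule stops before that jump, its output is wrong for at least one value of $b$. Hence $\Pr(N\le n)\le2\delta+nu$ on the original instance. Let $u\to0$ and then $n\to\infty$. ∎

**Proof of Proposition 2.2.** Let $z(s)=(\phi(s),V^\pi(s)/H)/\sqrt2$, $Z_t=z(s_{t+1})z(s_{t+1})^\top$ and $\theta=1-\gamma$. Since $0\preceq Z_t\preceq I$, we have $e^{-\theta Z_t}\preceq I-(1-e^{-\theta})Z_t$. Therefore
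$$\ln\mathbb E_te^{-\theta Z_t}\preceq-(1-e^{-\theta})\mathbb E_tZ_t .$$
For a fixed symmetric $Q$ and a random symmetric $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{Q+X}\le\operatorname{tr}e^{Q+\ln\mathbb Ee^X}$ (Tropp, 2011). It follows that
$$\operatorname{tr}\exp\sum_t\big[(1-e^{-\theta})\mathbb E_tZ_t-\theta Z_t\big]$$
is a supermartingale starting at $d+1$. Apply Markov's inequality, use $1-e^{-\theta}\ge\theta/(1+\theta)$, and shift the time index. With probability at least $1-\delta$,
$$\sum_{t\in W}\mathbb E_tZ_t\preceq(1+\theta)\Big[\sum_{t\in W}z(s_t)z(s_t)^\top+H\ln\frac{e(d+1)}{\delta}\,I\Big].$$

The function $\Delta=V_{w_W}-V^\pi$ equals $y^\top z$ with $\|y\|\le\sqrt2(\|w_W\|+H)$. By Jensen's inequality and $\gamma\sqrt{1+\theta}\le(1+\gamma)/2$,
$$\gamma\|P\Delta\|_W\le\frac{1+\gamma}2\|\Delta\|_W+\|y\|\sqrt{\frac{H\ln(e(d+1)/\delta)}n}.$$
Let $\Pi$ be the $\|\cdot\|_W$-orthogonal projection onto the span of the features. The Bellman equation and $\bar g(w_W)=0$ give $V_{w_W}-\Pi V^\pi=\gamma\Pi P\Delta$ on the visited states. Thus $\|\Delta\|_W\le\|\Pi V^\pi-V^\pi\|_W+\gamma\|P\Delta\|_W$, and rearranging proves the claim. ∎

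## Appendix B: Proofs for the certificate

**Proof of Lemma 3.1.** The martingale differences are
$$U^\top(A_t-\mathbb E_tA_t)=-\gamma\,U^\top\phi_t(\phi_{t+1}-\mathbb E_t\phi_{t+1})^\top .$$
Apply Lemma E.1 in the Frobenius norm, with $b=\|U\|_F$ and $v_t=\|U^\top\phi_t\|^2$. ∎

**Proof of Lemma 3.2.** We have $n\mathcal E=\sum_t(X_t-\mathbb E_tX_t)$ and $\|X_t\|\le B$. Put $L'=L+2k$. For a unit vector $\theta$, let
$$x_t=\theta^\top X_t,\qquad v=\sum_t\mathbb E_tx_t^2,\qquad \hat v=\sum_tx_t^2\le n\|G\|.$$
Apply Lemma E.1 to $x_t-\mathbb E_tx_t$ with $b=B$ and $v_t=\mathbb E_tx_t^2$. Apply it also to $\mathbb E_tx_t^2-x_t^2$ with $b=B^2$ and $v_t=B^2\mathbb E_tx_t^2$. This gives
$$n|\theta^\top\mathcal E|\le2\sqrt{L'v}+3BL',\qquad v\le\hat v+2B\sqrt{L'v}+3B^2L'.$$
The second inequality implies $\sqrt v\le\sqrt{\hat v}+3B\sqrt{L'}$. Hence $n|\theta^\top\mathcal E|\le2\sqrt{L'n\|G\|}+9BL'$.

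The unit sphere has a $1/2$-net of size at most $5^k$, and $\|\mathcal E\|$ is at most twice the maximum of $|\theta^\top\mathcal E|$ over this net. The total failure probability is at most $2p\,5^ke^{-2k}\le2p$. ∎

**Proof of Lemma 3.3.** We may assume $B>0$. Index the window by $1,\dots,n$. Let $Y_t=X_t-\mathbb E_tX_t$, $\Gamma_t=\mathbb E_tY_tY_t^\top$ and $Q=nS$.

Apply Lemma E.1 to $X_tX_t^\top-\mathbb E_tX_tX_t^\top$ with $b=B^2$ and $v_t=B^4$. Except with probability $p$, the condition $\xi_2<\infty$ implies $\sum_t\Gamma_t\preceq Q$. Set $Y_t=0$ from the first time at which $\sum_{i\le t}\Gamma_i\preceq Q$ fails. This modification is predictable, so it suffices to bound $y_t=\sum_{i\le t}Y_i$ at $t=n$ when $\sum_t\Gamma_t\preceq Q$ always holds.

*Test function.* Let $K=1/(4Bn^{1/3})$, $q=q_\alpha(Q)$ and $\varsigma(u)=1/(1+e^{-u})$. Define
$$\varphi(y)=\varsigma\Big(\sqrt{1+K^2\|y\|^2}-Kq-1-\ln(1/p)\Big).$$
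The first three derivatives of $\varsigma$ are at most $\varsigma$ in absolute value. Along a unit direction, those of $\sqrt{1+\|y\|^2}$ are at most $1$, $1$ and $3$. By the chain rule,
$$|D^3\varphi(y)[z,z,z]|\le7K^3\|z\|^3\varphi(y),\qquad \varphi(y+z)\le e^{K\|z\|}\varphi(y).\tag{2}$$
Both inequalities are preserved by convolution. Let $\varphi_t$ be the convolution of $\varphi$ with $\mathcal N(0,Q-\sum_{i\le t}\Gamma_i)$, and let $\Psi_t=\varphi_t(y_t)$.

*One step.* The function $\varphi_t$ is known before $Y_t$ is drawn, and $\Psi_{t-1}=\mathbb E_Z\varphi_t(y_{t-1}+Z)$ for $Z\sim\mathcal N(0,\Gamma_t)$. The vectors $Y_t$ and $Z$ have the same conditional mean and covariance. Taylor's theorem and (2) give
$$\mathbb E_t\Psi_t-\Psi_{t-1}\le\tfrac76K^3\varphi_t(y_{t-1})\Big(\mathbb E_t\|Y_t\|^3e^{K\|Y_t\|}+\mathbb E\|Z\|^3e^{K\|Z\|}\Big).$$
We have $\|Y_t\|\le2B$, $\operatorname{tr}\Gamma_t\le B^2$ and $KB\le1/4$. The first expectation is therefore at most $2e^{1/2}B^3$.

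The map $u\mapsto u^{3/2}e^{K\sqrt u}$ is convex and increasing. By Jensen's inequality in the eigenbasis of $\Gamma_t$, followed by Cauchy–Schwarz, the second expectation is at most
$$B^3\,\mathbb E|z|^3e^{|z|/4}\le B^3\sqrt{30e^{1/8}},\qquad z\sim\mathcal N(0,1).$$
The two expectations sum to at most $9.2B^3$. Also, (2) gives $\Psi_{t-1}\ge e^{-1/4}\varphi_t(y_{t-1})$. Hence $\mathbb E_t\Psi_t\le(1+14K^3B^3)\Psi_{t-1}$, and
$$\mathbb E\Psi_n\le e^{14/64}\Psi_0\le\tfrac54\Psi_0 .$$

*Conclusion.* Since $\varphi\le p$ on the ball of radius $q$, we have $\Psi_0\le\alpha+p$. Outside the ball of radius $q'=q+(1+2\ln(1/p))/K$, we have $\varphi\ge1/(1+p)$. Adding a centered Gaussian to a fixed vector leaves its norm at least as large with probability at least $1/2$. So $\|y_n\|>q'$ implies $\Psi_n\ge1/(2(1+p))$.

Markov's inequality now gives $\Pr(\|y_n\|>q')\le\frac52(1+p)(\alpha+p)$. Finally, $q'=n\xi_2$ whenever $\xi_2$ is finite. ∎

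**Proof of Theorem 3.4.** Let $v=w_W-w$ if $\bar A$ is invertible. Otherwise let $v$ be a unit vector in its kernel, chosen as a function of $\bar A$. The vector $v$ is independent of $C$. By Fact E.3(a), Lemma 3.1 and the hypothesis on $\xi$, with probability at least $1-2p-p'$,
$$\|C^\top v\|\ge(1-\eta)\|v\|,\qquad \|U^\top(\hat A-\bar A)\|\le\psi,\qquad\|\mathcal E\|\le\xi .$$
On this event, $\|C-\bar A^\top U\|\le\|R\|_F+\psi$, so
$$\|U^\top\bar Av\|\ge(1-\eta-\|R\|_F-\psi)\|v\|.\tag{3}$$
If $\operatorname{Rad}(w)<\infty$, the factor on the right is positive, so $v$ cannot be a unit vector in the kernel. Thus $\bar A$ is invertible and $\bar Av=\bar g(w)$. Moreover,
$$U^\top\bar g(w)=U^\top\hat g(w)-\mathcal E+U^\top(\hat A-\bar A)(w-\tilde w).\tag{4}$$
The norm of (4) is at most the numerator of $\operatorname{Rad}(w)$. Together with (3), this proves the theorem. ∎

**Proof of Corollary 3.5.** With $v=w_W-w$, write $c^\top v=u^\top\bar g(w)+(c-\bar A^\top u)^\top v$. Apply (4) and Lemmas 3.1 and 3.2 to $u$, and use $\|v\|\le\operatorname{Rad}(w)$. ∎

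## Appendix C: Proofs for the geometric rule

Stationarity and Cauchy–Schwarz give
$$x^\top Ax\ge(1-\gamma)x^\top\Sigma x\ge\nu\|x\|^2,$$
so $\|A^{-1}\|\le1/\nu$. We also use $\|A_t\|\le2$, and $d\le1/\omega$, which follows from $\operatorname{tr}\Sigma\le1$.

**Proof of Lemma 4.1.** By stationarity,
$$Ax=\mathbb E[\phi_t(\phi_t-\gamma\phi_{t+1})^\top x],\qquad A^\top x=\mathbb E[\phi_{t+1}(\phi_{t+1}-\gamma\phi_t)^\top x].$$
In both cases the scalar factor has second moment $2x^\top Ax-(1-\gamma^2)x^\top\Sigma x$. Hence $\|Mx\|^2\le2x^\top Ax$, and
$$\|x-Mx/2\|^2\le(1-\nu/2)\|x\|^2 .$$

Let $e_i=x_i-x^*$ and $z_i=\hat h_i+Me_i$, so that $e_{i+1}=e_i-Me_i/2+z_i/2$. The $z_i$ are martingale differences. By Lemma E.2(a), their conditional second moments are at most $(30\tau/\ell)(s^2+4\|e_i\|^2)$. Since $\ell\ge120\tau/\nu$,
$$\mathbb E\|e_{i+1}\|^2\le(1-\nu/4)\,\mathbb E\|e_i\|^2+\nu s^2/16 .$$
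Thus $\mathbb E\|e_i\|^2\le e^{-\nu\ell/4}\|x^*\|^2+s^2/4$ for all $i\ge\ell$. Summing the recursion for $e_i$ gives
$$M(\bar x-x^*)=\frac2\ell(e_\ell-e_{2\ell})+\frac1\ell\sum_{i=\ell}^{2\ell-1}z_i .$$
The claim follows by taking second moments and using the orthogonality of the $z_i$. ∎

**Proof of Lemma 4.2.** Put $\chi=\sqrt{\tau/n}/\nu$. For large $c_0$, we have $\ell\ge120\tau/\nu$ and $e^{-\nu\ell/4}\le1/d$, and both $\chi$ and $L/(\nu^2n)$ are below any prescribed constant. By Lemma E.2(b), we may treat the $4\ell$ batches and the window as independent and stationary, at a cost of $1/100$ in probability.

Below we apply Markov's inequality at most fifteen times, conditionally where needed, each time with failure probability $1/200$. The hidden constants do not depend on $c_0$.

*Reference point.* Since $\|g_t(w^*)\|\le2\zeta$, Lemma 4.1 gives $\|g(\tilde w)\|\lesssim\nu\chi\zeta$. Therefore $\|\tilde w-w^*\|\lesssim\chi\zeta$ and $1+\|\tilde w\|\lesssim\zeta$.

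*Transposed iterations.* Let $U^*=A^{-\top}C$. A column $u^*=A^{-\top}c$ satisfies
$$(1-\gamma)\|\Sigma^{1/2}u^*\|^2\le c^\top u^*\le\|c\|^2/\nu .$$
Since $\mathbb E\|C\|_F^2=d\le1/\omega$, we get $\mathbb E\|\Sigma^{1/2}U^*\|_F^2\le\nu^{-2}$ and $\mathbb E\|U^*\|_F^2\le d\nu^{-2}$.

For each column, $s^2\le4\|\Sigma^{1/2}u^*\|^2$. Summing Lemma 4.1 over the columns shows that $F=C-A^\top U$ satisfies $\|F\|_F\lesssim\chi$. As $U=U^*-A^{-\top}F$,
$$\|\Sigma^{1/2}U\|_F\lesssim1/\nu,\qquad\|U\|_F\lesssim\sqrt d/\nu\le\nu^{-2},\qquad B\lesssim\zeta/\nu^2 .$$

*Denominator.* Lemma E.2(a) gives $\|(\hat A-A)^\top U\|_F\lesssim\chi$, so $\|R\|_F\lesssim\chi$. The conditional mean of $a^2$ is $\|\Sigma^{1/2}U\|_F^2$. Hence $a\lesssim1/\nu$ and $\psi\lesssim\sqrt{L/n}/\nu$. For large $c_0$, the denominator of $\operatorname{Rad}$ is at least $1/4$.

*Recentering.* Lemma E.2(a) and the bound on $g(\tilde w)$ give $\|\hat g(\tilde w)\|\lesssim\nu\chi\zeta$. So $x^*=A^{-1}\hat g(\tilde w)$ has norm $\lesssim\chi\zeta$. In step 3 we have $s^2\le4\|x^*\|^2$, and Lemma 4.1 gives $\|x-x^*\|\lesssim\chi^2\zeta$. Now
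$$U^\top\hat g(\hat w)=(C-F)^\top(x^*-x)+U^\top(A-\hat A)x .$$
The vector $x^*-x$ is independent of $C$, so $\|C^\top(x^*-x)\|\lesssim\|x^*-x\|$. Consequently,
$$\|U^\top\hat g(\hat w)\|+\psi\|x\|\lesssim\frac{\tau L\zeta}{\nu^2n}.$$

*Noise bound.* Let $f_t=A^{-1}g_t(w^*)$, so that $\|f_t\|\le2\zeta/\nu$. Let $\hat\Lambda$ be the window average of $f_tf_t^\top$. Then $\operatorname{tr}\hat\Lambda\lesssim\operatorname{tr}\Lambda$, and Lemma E.2(a) gives
$$\|\hat\Lambda-\Lambda\|_F\lesssim\chi\zeta\sqrt{\operatorname{tr}\Lambda}\le\frac{\operatorname{tr}\Lambda}k+k\chi^2\zeta^2 .$$
Since $X_t=(C-F)^\top f_t-U^\top A_t(\tilde w-w^*)$,
$$\|G\|^{1/2}\le\|\hat\Lambda^{1/2}C\|+\|\hat\Lambda\|^{1/2}\|F\|+2a\|\tilde w-w^*\|.$$
The matrix $\hat\Lambda$ is independent of $C$, so Fact E.3(b) yields
$$k\|G\|\lesssim\operatorname{tr}\Lambda+k\|\Lambda\|+k^2\chi^2\zeta^2/\nu^2 .$$
As $k$ is of order $L$, this gives $\xi_1\lesssim\rho_n$. Together with the previous two steps, $\operatorname{Rad}(\hat w)\lesssim\rho_n$.

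*Other estimates.* By (1), $U^\top\hat g(w)=U^\top\hat g(\hat w)-(C-R)^\top(w-\hat w)$. The vector $w-\hat w$ is independent of $C$. Hence $\operatorname{Rad}(w)\lesssim\operatorname{Rad}(\hat w)+\|w-\hat w\|$.

By Theorem 3.4, $\|w-\hat w\|\le\|w-w_W\|+\operatorname{Rad}(\hat w)$ except with probability $4p$, which is at most $1/50$ for large $c_0$. The failure probabilities sum to less than $1/8$. ∎

**Proof of Theorem 4.3.** By Theorem 3.4 and Lemma 3.2, stage $j$ gives a false certificate with probability at most $4p=\delta/(2j^2)$. These probabilities sum to less than $\delta$, which proves correctness.

A stage with $n\ge n_*$ has $L\lesssim L_*\sqrt{n/n_*}$. So there is a universal $c_1$ such that, whenever $n\ge c_1n_*$, Lemma 4.2 applies and its bound on $\operatorname{Rad}(\hat w)$ is at most $\varepsilon$. Each such stage stops with conditional probability at least $7/8$. A stage uses at most $4n$ transitions, and $n$ is multiplied by four between stages. Therefore $\mathbb E[N]\lesssim n_*\sum_{i\ge0}4^i8^{-i}\lesssim n_*$. ∎

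## Appendix D: Proofs for the calibrated rule

**Proof of Theorem 4.4.** *Correctness.* The window and $\hat w$ depend on $C'$ but not on $C$, and $S$ is fixed before the window. Since $p\le\delta/1000$, Theorem 3.4 and Lemma 3.3 bound the probability of a false certificate by
$$3p+\tfrac52(1+p)(\delta/3+4p)\le0.85\,\delta .$$
The fallback adds at most $\delta/10$.

*Good projections.* Let $Z\sim\mathcal N(0,\Lambda)$ be independent of $C$ and $C'$. By Fact E.3(a), each of the events
$$\|C^\top Z\|>(1+\eta)\|Z\|,\qquad\|C'^\top Z\|>(1+\eta)\|Z\|,\qquad\|C'^\top Z\|<(1-\eta)\|Z\|$$
has probability at most $p^2$. Call $(C,C')$ good if all three have conditional probability at most $p$. By Markov's inequality, this happens with probability at least $1-3p\ge1-\eta\delta$.

For a good pair, put $q=q_\alpha(C^\top\Lambda C)$ and $q'=q_{\alpha-2p}(C'^\top\Lambda C')$. Union bounds give
$$\frac q{1+\eta}\le q_{\alpha-p}(\Lambda)\le\frac{q'}{1-\eta},\qquad 0<q'\le(1+\eta)\,q_{\delta/3}(\Lambda).\tag{5}$$

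*Limit.* Fix a good pair and let $\varepsilon\to0$, so that $m$ is of order $\varepsilon^{-3/2}$. The coupling error in Lemma E.2(b) tends to zero. By Lemma 4.1, both $\tilde w-w^*$ and $U-A^{-\top}C$ are $O_P(m^{-1/2})$, and likewise for $U'$.

Since $n\ge m$, Lemma E.2(a) shows that $G$ and $S-m^{-1/4}I$ both equal $C^\top\Lambda C+O_P(m^{-1/2})$. Similarly, $S'\to C'^\top\Lambda C'$. The quantile is continuous in the covariance, so $\varepsilon\sqrt n\to(1+5\eta)q'$ in probability. In particular, $L=O_P(\ln\ln(1/\varepsilon))$. The check in Lemma 3.3 therefore passes with probability tending to one, and
$$\xi_2/\varepsilon\to q/((1+5\eta)q').$$

Next, $\hat g(\tilde w)$, $\hat A-A$, $R$ and $x$ are $O_P(m^{-1/2})$, and $\psi=O_P(\sqrt{L/m})$. Lemma 4.1 gives $\hat g(\tilde w)-Ax=O_P(1/m)$. Hence
$$\hat g(\hat w)=(\hat g(\tilde w)-Ax)+(A-\hat A)x=o_P(\varepsilon),\qquad\psi\|x\|=o_P(\varepsilon).$$
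By (5) and $\eta\le1/10$,
$$\frac{\operatorname{Rad}(\hat w)}\varepsilon\to\frac{q}{(1-\eta)(1+5\eta)q'}\le\frac{1+\eta}{(1-\eta)^2(1+5\eta)}<1 .$$
With probability tending to one, the fallback is not used and $N=n+O(m)$. Finally,
$$\varepsilon\sqrt N\to(1+5\eta)q'<(1+7\eta)\,q_{\delta/3}(\Lambda).\qquad∎$$

**Proof of Theorem 4.5.** Take $\varepsilon=\sqrt{t/n}$ and rescale $h$ so that $\theta=h/\sqrt n$. Restrict $h$ to the range of $\Lambda$. Under $P$, the $f_i=f(s_i,s_{i+1})$ are bounded martingale differences. By the ergodic theorem and the martingale central limit theorem, the log-likelihood ratio of the first $n$ transitions is
$$\sum_{i<n}\ln\Big(1+\frac{h^\top f_i}{\sqrt n}\Big)=h^\top Z_n-\tfrac12h^\top\Lambda h+o_P(1),\qquad Z_n\Rightarrow\mathcal N(0,\Lambda).\tag{6}$$

Let $\Lambda_s=\sum_{s'}P(s,s')f(s,s')f(s,s')^\top$, so that $\sum_s\mu(s)\Lambda_s=\Lambda$. Under $P_\theta$, the conditional mean of the TD direction at $w^*$ in state $s$ is $A\Lambda_s\theta$. Averaging over the stationary distribution of $P_\theta$, or over the window, shows that either target equals
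$$\kappa_n(h)+o_P(n^{-1/2}),\qquad \kappa_n(h)=w^*+\Lambda h/\sqrt n .$$

Given (6), the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that all estimators $T_n$ based on $n$ transitions satisfy, for every $u>0$,
$$\sup_{I\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \Pr\nolimits_h\big(\sqrt n\,\|T_n-\kappa_n(h)\|>u\big)\ge\Pr(\|Z\|>u),\qquad Z\sim\mathcal N(0,\Lambda).$$
Take $T_n=\hat w$ if $N\le n$, and $T_n=0$ otherwise. For $u>\sqrt t$, the hypothesis bounds the left-hand side by $\beta$, so $u\ge q_\beta(\Lambda)$. Let $u\downarrow\sqrt t$. ∎

**Comparison of the two bounds.** Let $t=(1+7\eta)^2q_{\delta/3}(\Lambda)^2$. Consider the event that $(C,C')$ is good but the calibrated rule has not stopped by time $t/\varepsilon^2$. Its probability tends to zero under $P$. By (6) and contiguity, the same holds under $P_{\varepsilon h}$. Together with correctness, this gives the hypothesis of Theorem 4.5 with $\beta=(1+\eta)\delta$.

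Let $z_\beta$ be the upper $\beta$-quantile of $\mathcal N(0,1)$. For $\alpha<\beta<1/2$, Gaussian isoperimetry gives
$$q_\alpha(\Lambda)\le q_\beta(\Lambda)+\|\Lambda\|^{1/2}(z_\alpha-z_\beta).$$
Projecting onto a top eigenvector gives $q_\beta(\Lambda)\ge\|\Lambda\|^{1/2}z_\beta$. Hence $q_\alpha(\Lambda)/q_\beta(\Lambda)\le z_\alpha/z_\beta$. For $\alpha=\delta/3$ and $\beta=(1+\eta)\delta$, this ratio tends to one as $\delta\to0$.

## Appendix E: Helper Lemmas

**Lemma E.1.** *Let $D_1,\dots,D_n$ be martingale differences in a Euclidean space. Suppose $\|D_t\|\le2b$ and $\mathbb E_t\|D_t\|^2\le v_t\le b^2$, where $v_t$ is predictable. For $u\ge1$, with probability at least $1-2(1+\lceil\log_2n\rceil)e^{-u}$,*
$$\Big\|\sum_tD_t\Big\|\le2\sqrt{u\sum_tv_t}+3bu .$$

*Proof.* If $\sum_t\mathbb E_t\|D_t\|^2\le v$ almost surely, then Theorem 3.4 of Pinelis (1994), in its Bernstein form, gives
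$$\Pr\Big(\Big\|\sum_tD_t\Big\|>\sqrt{2vu}+\tfrac43bu\Big)\le2e^{-u}.$$
Apply this to $D_t\mathbf 1\{\sum_{i\le t}v_i\le v\}$ for each $v=2^jb^2$ with $0\le j\le\lceil\log_2n\rceil$. The least such $v$ with $v\ge\sum_tv_t$ is at most $2\sum_tv_t+b^2$. The claim follows from $\sqrt2+4/3\le3$. ∎

**Lemma E.2.** *Under Assumption 1, the following hold.*

*(a) For a Euclidean-valued function $f_t$ of the transition of a stationary chain,*
$$\mathbb E\Big\|\frac1n\sum_{t<n}f_t-\mathbb Ef_0\Big\|^2\le\frac{15\tau}n\,\mathbb E\|f_0\|^2 .$$

*(b) If each of $J$ blocks is preceded by $\ell$ skipped transitions, their starting states can be coupled with fresh draws from $\mu$, with total failure probability at most $J2^{-\lfloor\ell/\tau\rfloor}$.*

*Proof.* We use $\max_sd_{\rm TV}(P^t(s,\cdot),\mu)\le2^{-\lfloor t/\tau\rfloor}$ (Levin and Peres, 2017, Section 4.5). Part (b) follows by coupling one block at a time.

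For (a), the operator $P^t-\mathbf 1\mu^\top$ has norm at most $2$ on $L^1(\mu)$ and at most $2\cdot2^{-\lfloor t/\tau\rfloor}$ on $L^\infty(\mu)$. By interpolation, its norm on $L^2(\mu)$ is at most $2\cdot2^{-\lfloor t/\tau\rfloor/2}$. Conditioning on $s_1$ and $s_j$ shows that the covariance at lag $j\ge1$ is at most $2\cdot2^{-\lfloor(j-1)/\tau\rfloor/2}\,\mathbb E\|f_0\|^2$. Summing over lags gives the factor $1+4\tau/(1-2^{-1/2})\le15\tau$. ∎

**Fact E.3.** *Let $C\in\mathbb R^{d\times k}$ have i.i.d. $\mathcal N(0,1/k)$ entries.*

*(a) For fixed $v$ and $\eta\in(0,1)$, each of the events $\|C^\top v\|<(1-\eta)\|v\|$ and $\|C^\top v\|>(1+\eta)\|v\|$ has probability at most $e^{-k\eta^2/4}$ (Laurent and Massart, 2000, Lemma 1).*

*(b) For fixed $Q\succeq0$, $\mathbb E\|Q^{1/2}C\|\le\sqrt{\operatorname{tr}Q/k}+\sqrt{\|Q\|}$ (Chevet's inequality; Ledoux and Talagrand, 1991, Section 3.3).*
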